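# An Exponential Gap between Optimal Soft Arc Consistency and Propagation with LP-Based Projection-Safe Global Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for weighted constraint satisfaction propagate global cost functions by projecting and extending costs. Flow-based projection-safety keeps these moves cheap, and has produced a library containing soft versions of ALLDIFFERENT, GCC, SAME and REGULAR. We prove a limit on what such a library can achieve. We allow any decomposition, with auxiliary variables, into tables and LP-based projection-safe cost functions. These are the functions minimized, under all unary cost shifts, by one linear program in which the shifts change only the objective. The decomposition is fixed before the domains are restricted. The solver may branch on any domain and apply any sequence of arc-level cost moves, which covers GAC\*, FDGAC\*, weak EDGAC\* and VAC. It does not learn nogoods.

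For every large $k$ we construct two cost functions with descriptions of size polynomial in $k$. One is minimized by a single minimum cost flow with supplies at most $2^k$. The other is the sum of two overlapping soft ALLDIFFERENT functions. For each of them, every decomposition of size $N$ has an infeasible domain restriction that needs at least $2^{\lfloor k/(70\log_2N)\rfloor}$ search leaves. Optimal soft arc consistency, in exact arithmetic, refutes the same restrictions without search on a model of polynomial size. For the flow function, the smallest decomposition on which cost moves refute all infeasible restrictions has size $2^{\Theta(k)}$. It also follows that maximum flow with binary capacities has no polynomial-size monotone circuits whose gates solve flow problems with polynomially bounded capacities.

## 1. Introduction

Constraint solvers owe much of their reach to libraries of global constraints. A modeller who needs a condition outside the library rewrites it with library constraints and auxiliary variables, and hopes that little propagation is lost. Lee and Leung (2012) laid the ground for such a library in weighted constraint satisfaction problems (WCSPs). They distinguish two properties. A cost function is *flow-based* if a minimum cost flow finds its minimum. It is *flow-based projection-safe* if this remains true while costs are moved in and out of it, as the stronger consistencies require. They close with three directions: consistencies as strong as virtual arc consistency (VAC), wider conditions for projection-safety, and mathematical programming in place of flows.

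Suppose that the solver enforces VAC, and that its library holds every cost function that a small linear program handles in a projection-safe way. *Can this solver reproduce, by decomposition, the reasoning of any flow-based cost function? Can it reproduce the linear relaxation of two of its own cost functions, that is, their optimal soft arc consistency (OSAC) bound?* There are reasons to expect so. Scaling reduces a flow problem with large capacities to a short sequence of problems with small ones (Edmonds & Karp, 1972). Propagation on small tables already checks a linear inequality with arbitrarily large weights (Beimel & Weinreb, 2006; Bessiere, Katsirelos, Narodytska, & Walsh, 2009). Moreover, a small example on which OSAC beats VAC disappears once its cost functions are merged.

We answer both questions negatively, for decompositions fixed before the domains are restricted and for branch-and-bound without nogood learning. Our first example asks whether the open lanes of a transportation network can carry given supplies, each at most $2^k$. One flow computation decides this. Yet a decomposition that detects infeasibility by propagation needs size $2^{\Omega(k)}$, so writing the supplies in unary is optimal up to a polynomial. A decomposition of polynomial size needs $2^{\Omega(k/\log k)}$ search leaves. Our second example contains no large numbers. It consists of two soft ALLDIFFERENT functions that share variables. The same lower bounds hold, while OSAC on the two functions themselves refutes the hard instances at the root.

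The hard instances violate their linear relaxation by an exponentially small amount. A single projection-safe cost function cannot see so small a violation. The difficulty is that a long chain of prunings can amplify it. We prevent this by constructing approximate marginals with a *gap*: each marginal is either negligible or far larger than the error. The values with large marginals then support each other exactly, however long propagation runs.

Section 2 fixes the model, and Section 3 reviews earlier results and the ideas we borrow. Section 4 proves the general lower bound. Section 5 applies it to transportation, to overlapping ALLDIFFERENT functions and to monotone circuits. Section 6 lists open questions.

## 2. Background

We recall WCSPs, projection-safety and decompositions. Logarithms have base 2.

### 2.1 Weighted Constraint Satisfaction

**Definition 1** A *WCSP* consists of variables $x_i$ with finite domains $D(x_i)$, a constant $W_\varnothing$, unary cost functions $W_i$, and a set $\mathcal C^+$ of cost functions $W_S$ on larger scopes $S$. Costs are non-negative and are added up to a bound $\top>0$.

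A *literal* is a pair $\lambda=(x_i,v)$ with $v\in D(x_i)$. A tuple *uses* $\lambda$ if it assigns $v$ to $x_i$. A cost function is *hard* if its only costs are $0$ and $\top$. We allow the following *moves*, with rational amounts $\alpha\ge0$.

1. *Projection* moves $\alpha$ from the tuples of $W_S$ that use $\lambda$ to the unary cost of $\lambda$. Each of these tuples must cost at least $\alpha$.
2. *Extension* does the reverse. The unary cost of $\lambda$ must be at least $\alpha$.
3. A cost function whose minimum is at least $\alpha$ passes $\alpha$ to $W_\varnothing$.
4. A literal is deleted if its unary cost is positive, or if all tuples of some $W_S$ that use it have positive cost. A tuple is given cost $\top$ if it or one of its literals has positive cost.

The last move is generous, since it prunes as though only solutions of cost zero were wanted. Strong $\varnothing$IC, GAC\*, FDGAC\* and weak EDGAC\* (Lee & Leung, 2012) are enforced by sequences of moves. So are VAC (Cooper et al., 2010) and classical GAC.

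**Definition 2** A *refutation* of a WCSP is a finite search tree. Each node applies a finite sequence of moves to the WCSP it inherits. An inner node then splits the domain of one variable into two or more parts, one for each child. At every leaf, $W_\varnothing>0$ or some domain is empty.

The *OSAC bound* is the least total expected cost obtained by choosing a probability distribution on the tuples of each cost function, subject to agreement of the marginals on every variable. By duality it is the best $W_\varnothing$ obtainable by *simultaneous* cost shifts (Cooper et al., 2010). For tables and for the flow networks below, it is the value of a linear program of polynomial size. A positive OSAC bound proves that no assignment has cost zero.

### 2.2 Projection-Safe Global Cost Functions

Projections and extensions add unary terms to $W_S$. We consider all cost functions for which a linear program can absorb these terms. The notion is close to that of Lee, Leung, and Shum (2014), but any polyhedron is allowed.

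**Definition 3** Let $W_S$ take non-negative integer or infinite costs. It is *LP-based projection-safe with $\sigma$ inequalities* if there are a polyhedron $P$, given by $\sigma$ inequalities and any number of equations, and affine functions $c$ and $z_\lambda$, one for each literal of $S$, such that for every integer vector $\Delta$,

$$\min_{\ell}\Big\{W_S(\ell)+\sum_{\lambda\text{ used by }\ell}\Delta_\lambda\Big\}=\min_{y\in P}\Big\{c(y)+\sum_\lambda\Delta_\lambda z_\lambda(y)\Big\}.\tag{1}$$

The arithmetic in (1) is not truncated at $\top$. A table is an example, with $P$ the simplex on its tuples of finite cost.

The conditions $\mathcal{FB}$ of Lee and Leung (2012) give further examples. We read these conditions as their proofs do. Each integral maximum flow of a network with integer capacities encodes a tuple, and $W_S(\ell)$ is the least cost of a flow encoding $\ell$. Each literal has a set of edges, which carries one unit if the tuple uses the literal and none otherwise. Let $P$ be the polytope of maximum flows and $z_\lambda$ the flow on the edges of $\lambda$. Integrality of $P$ gives (1), with two inequalities per edge.

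### 2.3 Decompositions

**Definition 4** A *decomposition* of $W_S$ is a WCSP whose variables include $S$, such that a tuple $\ell$ of $S$ extends to a complete assignment of cost zero iff $W_S(\ell)=0$. A *restriction* deletes values from the domains of $S$. It is *infeasible* if no zero-cost tuple of $W_S$ remains.

The usual definition asks that all costs be preserved (Allouche et al., 2016). Ours asks for less, which strengthens the lower bounds.

## 3. Related Work

Van Hoeve, Pesant, and Rousseau (2006) represent soft global constraints by flows, and Lee and Leung (2012) make these representations compatible with cost moves. Later work uses linear programs (Lee et al., 2014), dynamic programs and acyclic decompositions (Allouche et al., 2016). Cooper et al. (2010) show that OSAC can exceed VAC on a given network. Průša and Werner (2015) show that the linear program behind OSAC encodes arbitrary linear programs. Two overlapping ALLDIFFERENT constraints are NP-hard to satisfy (Kutz, Elbassioni, Katriel, & Mahajan, 2008), and propagating them separately can cause exponential search (Bessiere, Katsirelos, Narodytska, Quimper, & Walsh, 2010). These results do not exclude a better model that matches the OSAC bound.

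Lower bounds over all models are due to Bessiere et al. (2009), who relate clausal decompositions to monotone circuits. The bounds of Razborov (1985) and Cavalar et al. (2025) then show that ALLDIFFERENT has no small clausal decomposition preserving its propagation. They no longer apply once ALLDIFFERENT is in the library.

De Oliveira Oliveira and Pudlák (2019) introduce monotone circuits with linear programming gates, which Hrubeš (2020) connects to non-negative rank. Sheshadri (2026) proves exponential bounds for separating cliques from colourings by circuits of linear programs that are charged for their bit length. A bound of that kind cannot hold for our instances, since one short linear program refutes them. We need a separation *within* linear programming, between large and small multipliers. For threshold gates, such a separation holds at bounded depth (Chen, Oliveira, & Servedio, 2017) and fails at unbounded depth (Beimel & Weinreb, 2006).

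Lower bounds on extended formulations (Rothvoß, 2017; Pelleriti & Pokutta, 2026) concern one linear program. They do not directly control iterated pruning, whose simulation by one linear certificate can need exponentially large multipliers (Göös et al., 2022).

Our proof borrows several ideas. Lemma 2 is the factorization of Yannakakis (1991), scaled as by Rothvoß (2017). Testing a factorization against a pseudo-distribution follows Chan, Lee, Raghavendra, and Steurer (2016) and Kothari, Meka, and Raghavendra (2017). Our weights use fractional counts, as does Grigoriev (2001), and our functional is a form of pseudo-calibration (Barak et al., 2019). Lemma 5 resembles the hidden matching estimate of Gavinsky et al. (2008). The decision trees are modelled on the switching lemma (Håstad, 1986), and the removal of rare events on Garg, Göös, Kamath, and Sokolov (2020). The leaf count follows Pudlák and Impagliazzo (2000).

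## 4. A Lower Bound for Networks of Global Cost Functions

We first isolate the property of projection-safe cost functions that the proof uses. We then define the hard instances, build the functional with a gap, and turn the gap into a bound on search.

### 4.1 Linear Cost Functions and Stable Sets

**Definition 5** Let $\sigma\ge0$ and $\Gamma\ge1$ be integers. A cost function $W_S$ is *$(\sigma,\Gamma)$-linear* if there are a polyhedron $P$, given by $\sigma$ inequalities and any number of equations, and affine functions $z_\lambda$ such that:

1. every zero-cost tuple $\ell$ has a point $y_\ell\in P$ with $z_\lambda(y_\ell)=1$ if $\ell$ uses $\lambda$, and $z_\lambda(y_\ell)=0$ otherwise;
2. if every zero-cost tuple that uses $\lambda$ also uses a literal from a set $R$, then $z_\lambda\le\Gamma\sum_{\mu\in R}z_\mu$ on $P$.

The *size* of a WCSP is $N=1+(\text{number of literals})+\sum_{W\in\mathcal C^+}(\sigma_W+\Gamma_W)$, where each $W$ is $(\sigma_W,\Gamma_W)$-linear.

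Condition 2 says that each pruning is certified by an inequality with multiplier $\Gamma$. The coefficients defining $P$ are arbitrary reals. The definition depends only on the zero-cost tuples, so scaling costs or truncating them at $\top$ has no effect. Any description of the convex hull of these tuples has $\Gamma=1$.

**Lemma 1** An LP-based projection-safe cost function with $\sigma$ inequalities is $(\sigma,1)$-linear.

**Proof:** Taking $\Delta=0$ in (1) gives $c\ge0$ on $P$. Suppose an integer linear form $\psi$ in the literals is at least $\psi_0$ on all tuples. Taking $\Delta=t\psi$ and letting $t$ grow gives $\psi(z)\ge\psi_0$ on $P$. Hence the $z_\lambda$ are non-negative on $P$ and sum to one for each variable.

We use the polyhedron $P_0=P\cap\{c=0\}$. Given a zero-cost tuple $\ell$, let $\Delta$ be $-1$ on its literals and $0$ elsewhere. Both sides of (1) equal $-|S|$. A minimizer on the right must have $c=0$, and $z_\lambda=1$ on the literals of $\ell$. This gives condition 1.

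For $\lambda$ and $R$ as in condition 2, put $\varphi=\sum_{\mu\in R}z_\mu-z_\lambda$. This form is non-negative on zero-cost tuples and at least $-1$ on the others. Thus $W_S+\varphi\ge0$, and (1) gives $\varphi\ge0$ on $P_0$. $\square$

So, up to a constant factor, the size of a model is at most its number of literals, table entries, flow edges and inequalities.

**Lemma 2** Let $W_S$ be $(\sigma,\Gamma)$-linear, with a non-empty set $Z$ of zero-cost tuples. There are functions $g_0=1,g_1,\dots,g_\sigma$ from $Z$ to $[0,1]$ with the following property. For every affine $\varphi$ that is non-negative on $P$, there are coefficients $0\le c_j\le\max_{\ell\in Z}\varphi(y_\ell)$ such that $\varphi(y_\ell)=\sum_jc_jg_j(\ell)$ for all $\ell\in Z$.

**Proof:** Let $g_j(\ell)$ be the slack of the $j$th inequality at $y_\ell$, scaled to have maximum one unless it is identically zero. Farkas' lemma gives the representation with $c_j\ge0$. Take $c_j=0$ if $g_j$ is zero. Otherwise, evaluating at a tuple with $g_j(\ell)=1$ bounds $c_j$. $\square$

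A set $\mathcal K$ of literals is *stable* if $W_\varnothing=0$ and the following hold. Every variable has a literal in $\mathcal K$. Every $\lambda\in\mathcal K$ has unary cost zero. In each $W_S$ on its variable, $\lambda$ is used by a zero-cost tuple whose literals all lie in $\mathcal K$.

**Lemma 3** A stable set remains stable under every move, and under deletion of literals outside it.

**Proof:** A projection or extension at a literal of $\mathcal K$ must have $\alpha=0$. At any other literal it changes no cost inside $\mathcal K$. Move 3 must have $\alpha=0$. Move 4 applies neither to a literal of $\mathcal K$ nor to a zero-cost tuple inside $\mathcal K$. Deletions outside $\mathcal K$ affect none of the conditions. $\square$

### 4.2 Planted Partitions

Let $k$ be sufficiently large, and put

$$M=14k^4,\qquad h=M^{15},\qquad d=\Big\lfloor\frac{k}{66\log M}\Big\rfloor,\qquad m=14d,\qquad \eta=2^{-k}.$$

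Then $d\ge1$, $m\le k/2$, $\eta\le M^{-66d}$ and $M^d\ge2^{k/70}$.

We take $n_i$ *slots* of *type* $i$ for $0\le i\le k$, where $n_0=2k+1$, $n_k=k$, and $n_i=3k$ otherwise. A *pattern of level $i$*, for $0\le i<k$, is a set of two slots of type $i$ and one slot of type $i+1$. There are fewer than $M$ patterns. A *packing* $F$ is a set of pairwise disjoint patterns, and $V(F)$ is the set of slots it covers. There are at most $M^j$ packings with at most $j$ patterns.

Each slot $s$ receives its own set $X_s$ of *nodes*, with $h$ nodes for every pattern that contains $s$. The total number of nodes is $n\le3M^{16}=O(k^{64})$. A node $u$ in a slot of type $i$ has *supply* $b_u=(-2)^i$. A *triple over* a pattern $e$ consists of one node from each slot of $e$. The supplies in any triple sum to zero.

A *labelling* $\pi$ chooses, for each slot $s$, a bijection $\pi_s$ from $\{(e,j):s\in e,\ 1\le j\le h\}$ to $X_s$. The triples $\{\pi_s(e,j):s\in e\}$ are *planted*. They partition the nodes. Let $\Omega$ be the set of labellings with the uniform distribution, under which the $\pi_s$ are independent.

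A *selection* $p$ chooses one node $p_s\in X_s$ for each slot. Let $U_p$ be the set of chosen nodes. Its total supply is

$$\sum_{i=0}^kn_i(-2)^i=1+k\sum_{i<k}\big(2(-2)^i+(-2)^{i+1}\big)=1.\tag{2}$$

Thus $U_p$ cannot be partitioned into triples. A pattern $e$ is *realized* by $\pi$ and $p$ if $\{p_s:s\in e\}$ is planted.

**Definition 6** A WCSP *hosts* $\Omega$ if each $\pi\in\Omega$ is given a complete assignment $\ell_\pi$ of cost zero. A literal $\lambda$ is *blocked* by $p$ if there is a slot $s$ such that, whenever $\ell_\pi$ uses $\lambda$, no pattern containing $s$ is realized.

**Theorem 1** Let $k$ be sufficiently large. Suppose a WCSP of size $N$ hosts $\Omega$, and $r=\lfloor k/(70\log N)\rfloor\ge1$. For all but a fraction $6/M$ of the selections:

1. some stable set contains no blocked literal;
2. after any set of blocked literals is deleted, every refutation has at least $2^r$ leaves.

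The rest of this section proves the theorem.

### 4.3 Almost Consistent Weights

Although the slots cannot be partitioned into patterns, they almost can be if fractional numbers of patterns are allowed. For $0\le i<k$ put $\nu_i=k-(-1/2)^{i+1}$, and put $\nu_{-1}=\nu_k=0$. Then

$$2\nu_i+\nu_{i-1}=n_i\quad(0\le i<k),\qquad|\nu_{k-1}-n_k|=\eta.\tag{3}$$

Let $F$ be a packing with $|F|\le m$ and with $f_i$ patterns of level $i$, where $f_{-1}=f_k=0$. Write $(x)_j=x(x-1)\cdots(x-j+1)$ and define

$$w(F)=\frac{\prod_{i<k}2^{f_i}(\nu_i)_{f_i}}{\prod_{i\le k}(n_i)_{2f_i+f_{i-1}}}.$$

We write $F+e$ for $F\cup\{e\}$ when the pattern $e$ avoids $V(F)$.

**Lemma 4** We have $w(\varnothing)=1$. If $|F|<m$, then $w(F)/M\le w(F+e)\le w(F)$. Moreover, for every slot $s\notin V(F)$,

$$\Big|w(F)-\sum_{e\ni s}w(F+e)\Big|\le\eta,$$

where the sum is over the patterns that contain $s$ and avoid $V(F)$.

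**Proof:** Put $\nu_i'=\nu_i-f_i$ and $n_i'=n_i-2f_i-f_{i-1}$. Exactly $L_i=\binom{n_i'}{2}n_{i+1}'$ patterns of level $i$ avoid $V(F)$, and each has $w(F+e)/w(F)=\nu_i'/L_i$. Since $m\le k/2$, we have $1\le\nu_i'\le k+1\le L_i\le M$ for $0\le i<k$. This proves the bounds on $w(F+e)$, and shows that all weights lie in $(0,1]$.

Let $s$ have type $i$. It lies in a fraction $2/n_i'$ of the available patterns of level $i$, and in a fraction $1/n_i'$ of those of level $i-1$. The sum is therefore $w(F)(2\nu_i'+\nu_{i-1}')/n_i'$. By (3) this equals $w(F)$ if $i<k$, and is within $\eta$ of $w(F)$ if $i=k$. $\square$

### 4.4 A Functional with a Gap

A fixed triple over $e$ is planted with probability $\rho_e=h/\prod_{s\in e}|X_s|$. Put

$$\xi_e(\pi,p)=\rho_e^{-1}\,\mathbf 1[e\text{ is realized}]-1.$$

From now on, $F$ and $G$ denote packings with $V(F)\cap V(G)=\varnothing$. For $a:\Omega\to\mathbb R$ define

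$$A_a(F,G)=\mathbb E_\pi\Big[a(\pi)\prod_{e\in F}(1+\xi_e)\prod_{e\in G}\xi_e\Big],\qquad\alpha_a(F)=A_a(F,\varnothing).$$

The number $A_a(F,G)$ depends on $p$ only through $V(F)\cup V(G)$. The first product conditions on all patterns of $F$ being realized. In particular, $\alpha_a(F)$ is the conditional mean of $a$.

We use one published inequality (Rio, 2009). For $q>2$, martingale differences $Y_1,\dots,Y_t$ satisfy

$$\Big\|\sum_jY_j\Big\|_q^2\le(q-1)\sum_j\|Y_j\|_q^2.\tag{4}$$

**Lemma 5** Let $a:\Omega\to[0,1]$. Fix $p$ on $V(F)$ and choose it uniformly on $V(G)$. Then

$$\mathbb E_p|A_a(F,G)|\le\min\{1,\;2(\alpha_a(F)+\eta)\}\cdot M^{-7|G|}.$$

**Proof:** For a function $\phi$ from the selections on $V(G)$ to $[-1,1]$, let

$$Z_\phi(\pi)=\mathbb E_p\Big[\phi(p)\prod_{e\in G}\xi_e\Big].$$

We first show that $\|Z_\phi\|_k\le M^{-7|G|}$, by induction on $|G|$. The empty case is clear.

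Pick $e\in G$. For each triple $x$ over $e$, let $Z_x$ be the corresponding variable for $G\setminus\{e\}$ and $\phi(x,\cdot)$. The family $(Z_x)$ is independent of the bijections at the slots of $e$. Put $\theta(x)=1/h$ if $x$ is planted, and $\theta(x)=0$ otherwise. Then

$$Z_\phi=\sum_x\big(\theta(x)-\mathbb E\theta(x)\big)Z_x.$$

Reveal the $3h$ nodes $\pi_s(e,j)$ one at a time. This writes $\theta-\mathbb E\theta$ as a sum of vector-valued martingale differences $\Theta_1,\dots,\Theta_{3h}$. Consider two possible outcomes $u,u'$ of one step. Exchanging $u$ and $u'$ maps one conditional distribution to the other, and changes at most two planted triples over $e$. Hence $\sum_x|\Theta_t(x)|\le4/h$.

The variables $Y_t=\sum_x\Theta_t(x)Z_x$ are martingale differences when $(Z_x)$ is revealed first. Conditioning on $\Theta_t$ and using the triangle inequality gives $\|Y_t\|_k\le(4/h)\max_x\|Z_x\|_k$. By (4) and $48k\le M$,

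$$\|Z_\phi\|_k\le\sqrt{48k/h}\,\max_x\|Z_x\|_k\le M^{-7}\max_x\|Z_x\|_k.$$

This completes the induction.

Now let $\phi(p)$ be the sign of $A_a(F,G)$. Then $\mathbb E_p|A_a(F,G)|$ is the mean of $aZ_\phi$ given that $F$ is realized. This conditioning leaves the bijections on $V(G)$ uniform and independent. With $\alpha=\alpha_a(F)$, Hölder's inequality bounds the mean by $\alpha^{1-1/k}M^{-7|G|}$. Finally, $\alpha^{1-1/k}$ is at most $1$, at most $2\alpha$ if $\alpha\ge\eta$, and at most $2\eta$ if $\alpha<\eta$. $\square$

For $|F|\le m$ define

$$\Lambda_F(a)=\sum_{G:\,|F|+|G|\le m}w(F\cup G)\,A_a(F,G),$$

$$\varepsilon_a(F)=\sum_{G:\,|F|+|G|=m}|A_a(F,G)|\;+\;\eta\sum_{G:\,|F|+|G|<m}|A_a(F,G)|.$$

The functional $\Lambda_\varnothing$ imitates an average over labellings whose planted triples partition $U_p$, although no such labelling exists. The next lemma lets us ask which pattern covers a slot.

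**Lemma 6** If $|F|<m$ and $s\notin V(F)$, then $\big|\Lambda_F(a)-\sum_{e\ni s}\Lambda_{F+e}(a)\big|\le\varepsilon_a(F)$.

**Proof:** Substitute $A_a(F+e,G)=A_a(F,G)+A_a(F,G+e)$ into the sum, and compare the coefficient of $A_a(F,G)$ with its coefficient $w(F\cup G)$ in $\Lambda_F(a)$. If $G$ covers $s$, the two agree. If $G$ misses $s$ and $|F|+|G|<m$, the new coefficient is $\sum_{e\ni s}w((F\cup G)+e)$, which differs by at most $\eta$ by Lemma 4. If $G$ misses $s$ and $|F|+|G|=m$, the new coefficient is zero and the old one is at most one. $\square$

Put $\delta=M^{-60d}$ and $\gamma=M^{-54d}$.

**Lemma 7** (Gap) Let $\mathcal A$ be a set of at most $M^d$ functions $\Omega\to[0,1]$ that contains the constant $1$. For all but a fraction $6/M$ of the selections, there is a linear functional $\Lambda$ on $\mathbb R^\Omega$ such that $\Lambda(1)\ge\gamma$ and every $a\in\mathcal A$ satisfies:

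1. $\Lambda(a)\ge-\delta$;
2. if $a$ takes only the values $0$ and $1$, then $\Lambda(a)\le\delta$ or $\Lambda(a)\ge\gamma$;
3. if for some slot $s$ the function $a$ vanishes whenever a pattern containing $s$ is realized, then $\Lambda(a)\le\delta$.

**Proof:** *Step 1: removing rare events.* For a set $\kappa$ of at most $3d$ triples, let $\Omega_\kappa$ be the event that all of them are planted. Start with $\Omega'=\Omega$. While some $0/1$-valued $a\in\mathcal A$ and some $\kappa$ satisfy

$$0<\Pr\big[\Omega'\cap\Omega_\kappa\cap\{a=1\}\big]<M^{-50d}\Pr[\Omega_\kappa],$$

remove $\Omega_\kappa\cap\{a=1\}$ from $\Omega'$. Each pair $(a,\kappa)$ is used at most once. A labelling has fewer than $M^{16}$ planted triples, so $\sum_\kappa\Pr[\Omega_\kappa]\le M^{48d}$. The total probability removed is thus at most $M^{d+48d-50d}\le1/2$.

Write $a'=a\cdot\mathbf 1_{\Omega'}$ and define $\Lambda(a)=\Lambda_\varnothing(a')$. The set $\Omega'$ does not depend on $p$. For every $p$, every $0/1$-valued $a\in\mathcal A$ and every $F$ with $|F|\le3d$,

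$$\alpha_{a'}(F)=0\quad\text{or}\quad\alpha_{a'}(F)\ge M^{-50d}.\tag{5}$$

*Step 2: choosing the selection.* Fix $a\in\mathcal A$. A non-empty $G$ is *heavy at $F$* if

$$|A_{a'}(F,G)|>(\alpha_{a'}(F)+\eta)(3M)^{-|G|}.$$

Given $p$ on $V(F)$, this has probability at most $(6M^{-6})^{|G|}$, by Lemma 5 and Markov's inequality.

A *chain* is a sequence of packings $F_0=\varnothing,G_1,F_1,\dots,F_{t-1},G_t$ with two properties. Each $G_i$ is non-empty and avoids $V(F_{i-1})$. Each $F_i$ with $i\ge1$ covers $V(G_i)$ and extends $F_{i-1}$ by at most $3|G_i|$ patterns. The *length* of the chain is $\sum_i|G_i|$. The chain is *heavy* if every $G_i$ is heavy at $F_{i-1}$.

Whether the first $i-1$ steps are heavy depends only on $p$ on $V(F_{i-1})$. So a fixed chain of length $j$ is heavy with probability at most $(6M^{-6})^j$. To specify such a chain, there are at most $2^j$ choices for the sizes $|G_i|$, at most $M^j$ for the $G_i$, and at most $M^{3j}$ for the extensions. Hence a heavy chain of length above $d$ exists with probability at most

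$$\sum_{j>d}(12M^{-2})^j\le2M^{-d-1}.$$

Next, let $E_a=\sum_{|F|\le3d}\varepsilon_{a'}(F)$. Lemma 5 gives

$$\mathbb E_pE_a\le M^{3d}\big(M^{-6(m-3d)}+2\eta\big)\le3M^{-63d}.$$

Thus $E_a>M^{-61d}$ has probability at most $3M^{-2d}$. Finally, for the constant function $a=1$, the sum $\sum_{G\ne\varnothing}|A_{a'}(\varnothing,G)|$ has mean at most $2M^{-6}$.

Take a union bound over $\mathcal A$. Outside a fraction $2/M+3/M+8M^{-6}\le6/M$ of the selections, every $a\in\mathcal A$ has $E_a\le M^{-61d}$ and no heavy chain of length above $d$, and the last sum is at most $1/4$. Fix such a selection. Then $\Lambda(1)\ge\Pr[\Omega']-1/4\ge\gamma$.

*Step 3: a decision tree for each function.* For $a\in\mathcal A$, grow a tree of packings in phases from the root $\varnothing$. If nothing is heavy at the packing $F$ that starts a phase, make $F$ a leaf. Otherwise choose a heavy $G$ and go through the slots of $V(G)$. At each slot not yet covered, branch over all patterns that contain it and avoid the current packing. The phase ends when $V(G)$ is covered.

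The phases along any path form a heavy chain. Hence every packing in the tree has at most $3d$ patterns. No packing occurs twice, since different branches cover some slot differently. Lemma 6 therefore gives

$$\Big|\Lambda(a)-\sum_{F\text{ a leaf}}\Lambda_F(a')\Big|\le E_a.\tag{6}$$

At a leaf $F$ nothing is heavy, and $w(F\cup G)\le w(F)$. The terms of $\Lambda_F(a')$ with $G\ne\varnothing$ thus have total absolute value at most $w(F)(\alpha_{a'}(F)+\eta)\sum_{j\ge1}3^{-j}$. It follows that $\Lambda_F(a')\ge w(F)(\alpha_{a'}(F)-\eta)/2$. There are at most $M^{3d}$ leaves, and $E_a+M^{3d}\eta\le\delta$. Hence

$$\Lambda(a)\ge\frac12\sum_{F\text{ a leaf}}w(F)\,\alpha_{a'}(F)-\delta.\tag{7}$$

*Step 4: the three properties.* Property 1 follows from (7).

For property 2, suppose first that $\alpha_{a'}(F)=0$ at every leaf. Then $a'$ vanishes whenever a leaf is realized, so every leaf has $\Lambda_F(a')=0$. Now (6) gives $\Lambda(a)\le\delta$. Otherwise (5), (7) and $w(F)\ge M^{-3d}$ give $\Lambda(a)\ge M^{-53d}/2-\delta\ge\gamma$.

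For property 3, we have $\Lambda_{\{e\}}(a')=0$ for all $e\ni s$. Lemma 6 with $F=\varnothing$ gives $\Lambda(a)\le E_a\le\delta$. $\square$

### 4.5 From the Gap to Propagation and Search

**Proof of Theorem 1:** For a set $J$ of literals, let $I_J(\pi)=1$ if $\ell_\pi$ uses all of them, and $I_J(\pi)=0$ otherwise. Let $\mathcal A$ consist of the products $I_J\cdot g$ with $|J|\le r-1$. Here $g$ is the constant $1$, a function $I_{\{\lambda\}}$, or a function of Lemma 2 for some $W_S\in\mathcal C^+$, evaluated at $\ell_\pi$. Then $|\mathcal A|\le N^r\le2^{k/70}\le M^d$. Fix a selection and a functional as in Lemma 7. Note that $\gamma=M^{6d}\delta\ge N^6\delta$ and $N\ge2$.

Call a set $J$ of at most $r$ literals *live* if $\Lambda(I_J)\ge\gamma$. Every other such set has $\Lambda(I_J)\le\delta$. The empty set is live. For a live $J$ with $|J|\le r-1$, define

$$\mathcal K_J=\{\lambda:J\cup\{\lambda\}\text{ is live}\}.$$

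By property 3, $\mathcal K_J$ contains no blocked literal.

We show that $\mathcal K_J$ is stable. We have $W_\varnothing=0$ because each $\ell_\pi$ has cost zero. The function $I_J$ is the sum of $I_{J\cup\{\lambda\}}$ over the literals $\lambda$ of any one variable. Since $\gamma>N\delta$, one of these literals lies in $\mathcal K_J$. If $\lambda\in\mathcal K_J$, then $I_{J\cup\{\lambda\}}$ is not identically zero, so some $\ell_\pi$ uses $\lambda$ and its unary cost is zero. For the same reason, a variable with a literal in $J$ has no other literal in $\mathcal K_J$.

It remains to find the supporting tuples. Let $\lambda\in\mathcal K_J$ be a literal of a scope $S$, and let $R$ be the set of literals of $S$ outside $\mathcal K_J$. Suppose every zero-cost tuple of $W_S$ that uses $\lambda$ also uses a literal of $R$. Definition 5 and Lemma 2 give the identity

$$\Gamma\sum_{\mu\in R}I_{J\cup\{\mu\}}-I_{J\cup\{\lambda\}}=\sum_{j=0}^{\sigma}c_j\,I_J\,g_j$$

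on $\Omega$, with $0\le c_j\le\Gamma|R|\le N^2$. Apply $\Lambda$. The left side becomes at most $N^2\delta-\gamma$, and the right side at least $-N^3\delta$. This contradicts $\gamma\ge N^6\delta$. So $\mathcal K_J$ is stable, and $J=\varnothing$ proves part 1.

The stable sets are nested. Let $|J|\le r-2$, $\mu\in\mathcal K_J$ and $\lambda\in\mathcal K_{J\cup\{\mu\}}$. The function $I_{J\cup\{\lambda\}}$ is the sum of $I_{J\cup\{\mu',\lambda\}}$ over the literals $\mu'$ of the variable of $\mu$. Hence $\Lambda(I_{J\cup\{\lambda\}})\ge\gamma-N\delta>\delta$, and $J\cup\{\lambda\}$ is live. This shows that $\mathcal K_{J\cup\{\mu\}}\subseteq\mathcal K_J$.

Now delete some blocked literals and consider a refutation. A node *admits* $J$ if no branching decision above it removes a literal of $\mathcal K_J$. By Lemma 3, such a node is not a leaf. We show by downward induction on $|J|$ that it has at least $2^{r-|J|}$ leaves below it.

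Descend for as long as some child admits $J$. This ends at a node whose split separates two literals $\mu_1,\mu_2\in\mathcal K_J$ of one variable. Neither lies in $J$. If $|J|=r-1$, there are at least two leaves below, as required. Otherwise $\mathcal K_{J\cup\{\mu_i\}}$ is contained in $\mathcal K_J$, and its only literal of that variable is $\mu_i$. So the child containing $\mu_i$ admits $J\cup\{\mu_i\}$, and the induction hypothesis applies to both children. The root admits $\varnothing$, which proves part 2. $\square$

## 5. Limits of a Library of Efficient Global Cost Functions

We now apply Theorem 1 to problems that a single flow computation or linear program refutes.

### 5.1 A Flow-Based Cost Function

**Definition 7** Let $n$ nodes have non-zero integer supplies $b_u$ that sum to zero. A *lane* joins each node of positive supply to each node of negative supply. It has a Boolean variable $x_{uv}$, and is open if $x_{uv}=1$. A *shipment* is a non-negative flow on the lanes with net outflow $b_u$ at every node. The cost function SOFT_TRANSPORT$(b)$ returns the least amount that a shipment must send over closed lanes.

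This function is flow-based under every restriction: give a lane weight $0$ if $1\in D(x_{uv})$, and weight $1$ otherwise. So even strong $\varnothing$IC, the weakest consistency that Lee and Leung introduce, detects its infeasible restrictions in polynomial time. We first give two decompositions.

**Theorem 2** Suppose $|b_u|\le B$ for all $u$. Then SOFT_TRANSPORT$(b)$ has:

1. a decomposition of size $O(n^3B^2)$, into one ALLDIFFERENT and binary tables, on which GAC\* refutes every infeasible restriction without search;
2. a decomposition of size $O(n^2\log(nB))$, into tables of arity at most five, whose OSAC bound is positive under every infeasible restriction.

**Proof:** A set of lanes that carries a shipment also carries an integral one. All cost functions below are hard.

For part 1, create a variable for each unit of supply, with the units of demand as its values, and post ALLDIFFERENT on these variables. Binary tables allow a unit of $u$ to take a unit of $v$ only if $x_{uv}=1$. There are at most $nB$ units, which gives the size. The tables prune the values that need a closed lane. The ALLDIFFERENT then has a solution only if the restriction is feasible.

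For part 2, write the amount on each lane in binary, and require each bit to be at most $x_{uv}$. At each node, sum the incident amounts with ripple-carry adders. Fix the result to $|b_u|$ and the overflow bits to zero. Each full adder is a table whose zero-cost tuples satisfy a linear equation $y_1+y_2+y_3=y_4+2y_5$. If the OSAC bound is zero, the expected values of the bits satisfy all these equations and inequalities. They define a shipment on the lanes with $1\in D(x_{uv})$, so the restriction is feasible. $\square$

No decomposition combines the propagation of the first with the size of the second.

**Theorem 3** For every sufficiently large $k$, there is a function SOFT_TRANSPORT$(b)$ with $n=O(k^{64})$ nodes and $|b_u|\le2^k$ that has the following properties.

1. Every decomposition of size $N$ has an infeasible restriction all of whose refutations have at least $2^{\lfloor k/(70\log N)\rfloor}$ leaves.
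2. The smallest decomposition on which moves alone refute every infeasible restriction has size $2^{\Theta(k)}$.

**Proof:** Use the nodes and supplies of Section 4.2. Given $\pi$, open exactly the two lanes inside each planted triple. This tuple has cost zero, so every decomposition hosts $\Omega$.

Given $p$, delete the value $1$ from every lane with exactly one end in $U_p$. By (2), this restriction is infeasible. If $\ell_\pi$ opens such a lane at the node $p_s$, then the planted triple of $p_s$ leaves $U_p$, and no pattern containing $s$ is realized. The deleted literals are therefore blocked. Theorem 1 gives part 1, which is trivial when the exponent is zero.

By part 1, a decomposition that never needs search has size above $2^{k/70}$. Theorem 2 provides one of size $O(n^34^k)$. $\square$

### 5.2 Two Overlapping AllDifferent Functions

The large numbers in Theorem 3 can be hidden in the overlap of two library functions. The next result holds for both violation measures of SOFT_ALLDIFFERENT, and for the hard constraint.

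**Theorem 4** For every sufficiently large $k$, there are scopes $S_1,S_2$ with $k^{O(1)}$ literals, and a family of restrictions of

$$W=\text{SOFT\_ALLDIFFERENT}(S_1)+\text{SOFT\_ALLDIFFERENT}(S_2),$$

with the following properties.

1. Under every restriction in the family, the WCSP formed by these two cost functions has a positive OSAC bound.
2. For every decomposition of $W$ of size $N$, some restriction in the family has no refutation with fewer than $2^{\lfloor k/(70\log N)\rfloor}$ leaves.

**Proof:** Consider all triples over all patterns. For each triple $t$ and node $u\in t$, create two values $\mathrm{on}(t,u)$ and $\mathrm{off}(t,u)$, and a variable $x_{t,u}$ with these two values. These variables belong to both scopes. The remaining variables are as follows.

- For a node $u$ that lies in $q_u$ triples, $S_1$ has one variable with domain $\{\mathrm{off}(t,u):t\ni u\}$, and $q_u-1$ variables with domain $\{\mathrm{on}(t,u):t\ni u\}$.
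- Order each triple $t$ cyclically. For each of its three consecutive pairs $(u,u')$, $S_2$ has a variable with domain $\{\mathrm{on}(t,u),\mathrm{off}(t,u')\}$.

Given $\pi$, set $x_{t,u}$ on iff $t$ is planted. At each node $u$, this leaves one off value and $q_u-1$ on values free for the variables of $S_1$. The three variables of $S_2$ for a triple take its off values if it is planted, and its on values otherwise. This tuple has cost zero, so every decomposition hosts $\Omega$.

The family has one restriction for each selection $p$. It deletes $\mathrm{on}(t,u)$ from the domain of $x_{t,u}$ whenever $t$ meets $U_p$ without lying inside it. These literals are blocked, so Theorem 1 gives part 2.

For part 1, suppose the OSAC bound is zero. Within each scope, every value is then used with total probability at most one. Let $y_{t,u}$ be the probability that $x_{t,u}$ is on. The variables of $S_1$ at a node $u$ give

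$$1\le\sum_{t\ni u}y_{t,u},\qquad q_u-1\le\sum_{t\ni u}(1-y_{t,u}),$$

so $\sum_{t\ni u}y_{t,u}=1$. The variables of $S_2$ give $1\le(1-y_{t,u})+y_{t,u'}$ around each triple, so $y_{t,u}=y_t$ does not depend on $u$. The restriction forces $y_t=0$ if $t$ meets $U_p$ without lying inside it. By (2),

$$1=\sum_{u\in U_p}b_u\sum_{t\ni u}y_t=\sum_{t\subseteq U_p}y_t\sum_{u\in t}b_u=0,$$

a contradiction. $\square$

### 5.3 Monotone Circuits with Flow Gates

A *flow gate* is a non-empty network with positive integer capacities and a positive integer threshold. Each edge is either always present or switched on by an input wire. The gate outputs $1$ iff the maximum flow reaches the threshold. AND, OR and bipartite perfect matching are flow gates with unit capacities.

Let $f_k$ be the Boolean function which says that the open lanes in Theorem 3 carry a shipment. It is a single flow gate with $O(n^2)$ edges of capacity at most $2^k$.

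**Corollary 1** In every circuit of flow gates that computes $f_k$, of any depth, the capacities of all edges sum to $\Omega(2^{k/70})$.

**Proof:** Let $C$ be this sum, and split every edge into unit edges. Create a Boolean variable for each lane, gate and unit edge. For each gate $g$, post a hard function on $g$ and its edges. It allows $g=0$ with all edges at $0$, and $g=1$ with the edges forming a flow whose value is the threshold.

By integrality of flows, the convex hull of these tuples is described by $0\le y_e\le y_g\le1$ together with flow conservation, with the flow value equal to $y_g$ times the threshold. The function is therefore linear with $\Gamma=1$. Binary tables allow an edge to be $1$ only if its switching wire is $1$. Give the value $0$ of the output gate a positive unary cost.

This WCSP has size $N=O(C+n^2)$. It hosts $\Omega$, by evaluating the circuit on the lanes of the planted triples.

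Suppose $N\le2^{k/70}$. Theorem 1 gives a selection $p$ and a stable set $\mathcal K$ without blocked literals. Evaluate the circuit with exactly those lanes closed that have one end in $U_p$ and one outside. We claim that every lane or gate $g$ with $(g,1)\in\mathcal K$ evaluates to $1$. For a lane this holds because $(g,1)$ is not blocked. For a gate, the supporting tuple of $(g,1)$ is a flow whose edges have the literal $1$ in $\mathcal K$. So do their switching wires, which evaluate to $1$ by induction. The output is thus $1$, contradicting (2). Hence $N>2^{k/70}$, and the claim follows because $n$ is polynomial in $k$. $\square$

In particular, gates with capacities at most $2^{k/140}$ need $\Omega(2^{k/140})$ edges in total. Capacity scaling therefore has no counterpart in polynomial-size monotone circuits.

### 5.4 Discussion

The lower bounds are unconditional, but their scope has limits. The decomposition must be chosen before the restriction, as it is when a global cost function is posted before search. The solver does not learn nogoods or add cutting planes. A cost function without a small linear description counts as large, even if a combinatorial algorithm propagates it quickly.

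The statements about OSAC assume exact arithmetic. They assert that the bound is positive, which suffices for integer costs, and our certificates use multipliers as large as $2^k$. We have not optimized the constants 64 and 70, and the results are asymptotic.

## 6. Conclusion and Remarks

We have shown three things. First, the distinction between flow-based and projection-safe cost functions survives decomposition: a transportation function with $k$-bit supplies needs size $2^{\Theta(k)}$ to be propagated by LP-based projection-safe functions. Second, simultaneous cost shifts between two soft ALLDIFFERENT functions are exponentially stronger than sequential moves on any decomposition into such functions, even with branching. Third, large capacities add exponential power to monotone circuits of flow gates.

Three questions remain. The first is whether the search bound extends to nogood learning. The second is whether it extends to cost functions with small semidefinite descriptions. The third is whether some LP-based projection-safe cost function resists decomposition into flow-based projection-safe ones. Our argument treats these two classes alike and cannot separate them.
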